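\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathsf{poly}}

\begin{document}

\title{Resultant codes for non-adaptive group testing\\ with bundles of inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In group testing with bundles of inhibitors, a pool is positive if it contains a defective item and does not contain a complete bundle. We study zero-error non-adaptive schemes for $n$ items with between $1$ and $d$ defectives, at most $h$ bundles of non-defective items, and at most $e$ wrong outcomes. The standard approach, through disjunct matrices, needs at least of order $(d+h)^2$ tests. Fix $s$ and suppose that $(d+h)(d+h^{1/s})\le n\le h^{O(1)}$. If every bundle has at least $s$ items, we prove that $\Theta((d+h+e)(d+h^{1/s}))$ tests are necessary and sufficient to identify the defectives. If the bundles are disjoint and have exactly $s$ items, identifying them as well takes $\Theta((d+e)d+(h+e)h^{1+1/s})$ tests. We also obtain tight bounds for mixed sizes and overlapping bundles. For larger $n$, our upper bounds grow by a polylogarithmic factor. The matrices are nonrandom. They come from an extension of Reed--Solomon codes, defined by resultants, in which any $s+1$ codewords agree in very few positions. For every $n$, the defectives are decoded in time $\poly(d,h,e,\log n)$. So are the bundles, at the cost of a further factor $O(\log^2 n)$ in the number of tests.
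\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{dorfman}, locates a few defective items in a large population by testing pools of items. A scheme is \emph{non-adaptive} if its pools are fixed before any outcome is seen. Motivated by screening experiments in molecular biology, Farach et al.~\cite{farach} added \emph{inhibitors}: a pool that contains an inhibitor is negative, whatever else it contains.

Two tasks arise when there are at most $d$ defectives and $h$ inhibitors among $n$ items. The first is to find the defectives. It is solved by $(d+h)$-disjunct matrices~\cite{dyachkov,chang}, and a $(d+h)$-disjunct matrix with fewer than $n$ rows has more than $(d+h)^2$ rows~\cite{huangliu}. The second is to find the inhibitors too. Chang, Chen and Fu~\cite{chang} do this with a number of tests that is cubic in $d+h$. Fewer tests suffice if the scheme may fail with small probability~\cite{ganesan}, but here we require correctness on every input.

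Bui, Kuribayashi, Kojima and Echizen~\cite{bui} gave nonrandom schemes for both tasks, based on Reed--Solomon codes, with decoding time polynomial in $d$, $h$, $\log n$ and the number of errors. They left open the extension in which each inhibitor is replaced by a \emph{bundle} of items that inhibit only when all of them are present. This is the inhibitor complex model of~\cite{chang} with single defective items. A survey of complex inhibitors and a general decoding framework can be found in~\cite{framework}.

Disjunct matrices handle bundles by keeping one chosen item of each bundle out of a pool. This again takes a quadratic number of tests for the defectives. Isolating a bundle of $r$ items together with a defective in this way takes about $h^{r+2}$ tests~\cite{abdi}. We show that neither exponent is the right one in general, and we determine the right ones.

\subsection{Problem definition}

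The integers $1\le s\le r$ are fixed throughout. A matrix with $t$ rows is \emph{nonrandom} if any given column can be computed deterministically in time $\poly(t)$. In both problems we want a nonrandom matrix with as few rows as possible, and a decoder that tolerates $e$ wrong outcomes and runs in time $\poly(d,h,e,\log n)$.

\begin{problem}\label{p1}
There are at most $h_i$ bundles of size $i$ for each $i<s$, and at most $h_s$ bundles of size at least $s$. The bundles may overlap arbitrarily. Put $h=h_1+\dots+h_s$. Identify the defectives.
\end{problem}

A bundle that contains another bundle has no effect on any test. Recovering the bundles therefore needs an assumption on their overlaps.

\begin{definition}
A family of sets is \emph{$(s,r)$-separated} if every member has between $s$ and $r$ items and $|B'\setminus B|\ge s$ for all distinct members $B,B'$.
\end{definition}

Thus $(s,s)$-separated means that the bundles are disjoint and have size $s$. At the other extreme, $(1,r)$-separated means only that they have size at most $r$ and that none contains another.

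\begin{problem}\label{p2}
There are at most $h$ bundles, and they form an $(s,r)$-separated family. Identify the defectives and all the bundles.
\end{problem}

\subsection{Problem model}

The items form the set $[n]=\{1,\dots,n\}$. A \emph{configuration} is a pair $(D,\fB)$, where $D\subseteq[n]$ is the set of defectives, $1\le|D|\le d$, and $\fB$ is a family of nonempty subsets of $[n]\setminus D$, the bundles. We identify each row of a binary measurement matrix with the pool of items on which it equals $1$. Repeated rows count as different pools. A pool $P$ is positive if
\[
P\cap D\neq\emptyset\quad\text{and}\quad B\not\subseteq P\ \text{ for every }B\in\fB,
\]
and is negative otherwise. An adversary flips at most $e$ outcomes before they are reported. The decoder must be correct for every allowed configuration and every choice of flips.

\subsection{Our contributions}

\textbf{Overview:} We assume $n\ge h\ge2$ and write
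\begin{equation}\label{par}
\lambda=\frac{\log n}{\log h},\qquad
Q=d+\sum_{i=1}^s h_i^{1/i},\qquad
M=(d+e)d+(h+e)h^{(r+1)/s}.
\end{equation}
For Problem~\ref{p2} we take $h_s=h$ and $h_i=0$ for $i<s$, so that $Q=d+h^{1/s}$. Theorems~\ref{thm:def}, \ref{thm:all} and~\ref{thm:low} together give the following result.

\begin{theorem}\label{thm:main}
Fix $s\le r$ and $C$, and suppose that $(d+h)Q\le n\le h^{C}$. For every $e\ge0$, the least number of tests is $\Theta((d+h+e)Q)$ for Problem~\ref{p1} and $\Theta(M)$ for Problem~\ref{p2}. Both orders are attained by nonrandom matrices with decoding time $\poly(d,h,e)$. The implied constants and the degree of the polynomial depend only on $s$, $r$ and $C$.
\end{theorem}

For example, take one defective, no errors, and $h$ disjoint bundles of size $s$. In the range of the theorem, the two problems need
\[
\Theta(h^{1+1/s})\qquad\text{and}\qquad\Theta(h^{2+1/s})
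\]
tests. The exponents $2$ and $3$ of~\cite{chang,bui} are the case $s=1$. Larger bundles make both tasks cheaper, although the second task then has more items to find.

The constructions work for every $n$, with a loss of a fixed power of $\lambda\le\log n$. For Problem~\ref{p2}, the decoder used in Theorem~\ref{thm:main} searches over sets of at most $r$ items. A second decoder runs in time $\poly(d,h,e,\log n)$ for every $n$ and uses $O(\log^2n)$ times as many tests.

\textbf{Technique:} A random pool of density about $h^{-1/s}$ is likely to contain none of $h$ given $s$-sets. Pools can therefore be much denser than those of an $h$-disjunct matrix. For $s=2$, this idea was used by Alon et al.~\cite{matching} to learn hidden matchings. To use it in the worst case, we need pools of that density in which \emph{every} $s+1$ items occur together only a few times.

This is an unbalanced Zarankiewicz problem. Such matrices are known to exist by the random algebraic method~\cite{bukh,conlon}. The explicit norm graphs of Koll\'ar, R\'onyai and Szab\'o~\cite{krs} and of Alon, R\'onyai and Szab\'o~\cite{ars} allow only slightly more items than tests. We represent an item by an irreducible polynomial $g$ and encode it by its resultants with all monic polynomials of degree $m$. For $m=1$ this is Reed--Solomon encoding. The use of norms, and the reason why common intersections are finite, come from~\cite{krs}. Our version allows arbitrarily many items. We also prove that the intersections of dimension at least two are irreducible. This guarantees that every small set of items occurs in many pools, as Problem~\ref{p2} requires. Our decoders use list recovery, as in~\cite{inr}, and the tensor product with a signature matrix, as in~\cite{bui}.

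\textbf{Comparison:} Table~\ref{tab} lists the bounds for $n\le h^{O(1)}$.

\begin{table}[ht]
\centering
\caption{Number of tests $t$ for fixed $s,r$ and $(d+h)Q\le n\le h^{O(1)}$.}
\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Scheme & Inhibitors & Output & Tests & Decoding\\
\hline
Chang et al.~\cite{chang} & single items & $D$ & $O((d+h+e)^2\log n)$ & $O(tn)$\\
Bui et al.~\cite{bui} & single items & $D$ & $O((d+h+e)^2\log n)$ & $\poly(t)$\\
Theorem~\ref{thm:def} & bundles & $D$ & $O((d+h+e)Q)$ & $\poly(t)$\\
Theorem~\ref{thm:low} (any scheme) & bundles & $D$ & $\Omega((d+h+e)Q)$ & \\
\hline
Bui et al.~\cite{bui} & single items & $D,\fB$ & $O((d+h+e)^3\log n)$ & $\poly(t)$\\
Theorem~\ref{thm:all}(a) & separated bundles & $D,\fB$ & $O(M)$ & $n^r\poly(t)$\\
Theorem~\ref{thm:all}(b) & separated bundles & $D,\fB$ & $O(M\log^2n)$ & $\poly(t)$\\
Theorem~\ref{thm:low} (any scheme) & separated bundles & $D,\fB$ & $\Omega(M)$ & \\
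\hline
\end{tabular}
\end{table}

\section{Preliminaries}

Logarithms are to base $2$. Implied constants may depend on $s$ and $r$. The letters $p$ and $q$ denote primes, and we identify $\F_q$ with $\{0,\dots,q-1\}$.

\subsection{Tensor product}

Let $\cG$ and $\cS$ be binary matrices with $n$ columns. As in~\cite{bui}, the matrix $\cG\circledcirc\cS$ has one pool $P\cap S$ for each pool $P$ of $\cG$ and each pool $S$ of $\cS$.

\subsection{Polynomial reconstruction}

\begin{theorem}[Guruswami and Sudan~\cite{gs}]\label{thm:gs}
Let $1\le k<q$, and let $N$ distinct points of $\F_q^2$ be given. All polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kN}$ of these points can be listed deterministically in time $\poly(q)$.
\end{theorem}

\subsection{Varieties over finite fields}

Varieties are taken over the algebraic closure $\overline{\F}_q$. Let $V\subseteq\mathbb{P}^m$ be the common zero set of $j\le m$ forms of degree $c$. We use the following standard facts~\cite{hartshorne,cm}.
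\begin{itemize}
\item[(F1)] Every irreducible component of $V$ has dimension at least $m-j$. An irreducible projective variety of dimension $k\ge1$ meets every hypersurface in a nonempty set of dimension at least $k-1$.
\item[(F2)] A point of $V$ at which the $j$ forms have linearly independent differentials is nonsingular, and so lies on only one component.
\item[(F3)] The degrees of the components of $V$ sum to at most $c^j$. If $\dim V=k$, then a standard affine chart of $V$ has at most $c^jq^k$ points over $\F_q$.
\end{itemize}

\begin{theorem}[Cafure and Matera~\cite{cm}]\label{thm:cm}
Let $V$ be an absolutely irreducible affine variety defined over $\F_q$, of dimension $k>0$ and degree $\delta$. If $q>2(k+1)\delta^2$, then
\[
\bigl||V(\F_q)|-q^k\bigr|\le(\delta-1)(\delta-2)q^{k-1/2}+5\delta^{13/3}q^{k-1}.
\]
\end{theorem}

\section{Resultant codes}\label{sec:code}

\subsection{Labelling the items}

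Put $c=\lceil s\lambda\rceil+1$, so that $2\le c=O(\lambda)$. Let $q\ge h^{1/s}+1$. Then $(q-1)^{c-1}\ge h^\lambda=n$. Fix a normal basis of $\F_{q^c}$ over $\F_q$. Using the digits of $x-1$ in base $q-1$, assign to each item $x$ a distinct element $\alpha_x\in\F_{q^c}$ with coordinates
\[
(0,a_1,\dots,a_{c-1}),\qquad a_1,\dots,a_{c-1}\ne0 .
\]
The Frobenius map shifts coordinates cyclically. Since each $\alpha_x$ has exactly one zero coordinate, always in the first place, it has $c$ distinct conjugates, and different items have no conjugate in common. Hence the minimal polynomials $g_x$ of the $\alpha_x$ are distinct monic irreducible polynomials of degree $c$. In particular, they have no roots in $\F_q$.

The field and the basis can be constructed deterministically in time $\poly(q,c)$~\cite{shoup,lenstra}. Within the same time bound we can compute $g_x$ from $x$. We can also decide whether a given polynomial is a nonzero scalar multiple of some $g_x$, and find $x$, by computing its roots~\cite{berlekamp}.

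\subsection{Common agreements}

For a polynomial $F$ of degree at most $m$, define
\[
R_x(F)=\prod_{\alpha:\,g_x(\alpha)=0}F(\alpha).
\]
This is the resultant of $g_x$ and $F$. As a function of the $m+1$ coefficients of $F$, it is a form of degree $c$ defined over $\F_q$. In the \emph{resultant code of order $m$}, the codeword of $x$ lists the values $R_x(F)$ for the $q^m$ monic polynomials $F\in\F_q[X]$ of degree $m$.

\begin{theorem}\label{thm:code}
Let $1\le j\le m$, let $x_0,\dots,x_j$ be distinct items, and let $\kappa_0,\dots,\kappa_j\in\F_q\setminus\{0\}$. Let $N$ be the number of monic $F\in\F_q[X]$ of degree $m$ such that
\begin{equation}\label{agree}
\kappa_0R_{x_0}(F)=\kappa_1R_{x_1}(F)=\dots=\kappa_jR_{x_j}(F).
\end{equation}
\begin{itemize}
\item[(a)] We have $N\le c^jq^{m-j}$.
\item[(b)] If $j\le m-2$ and $q\ge20mc^{5m}$, then $N\ge q^{m-j}/2$.
\end{itemize}
\end{theorem}

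\begin{proof}
Regard $\mathbb{P}^m$ as the space of nonzero polynomials of degree at most $m$ over $\overline{\F}_q$, up to scaling. Write $R_k=\kappa_kR_{x_k}$, and let $V\subseteq\mathbb{P}^m$ be defined by~\eqref{agree}. Call $\boldsymbol\beta=(\beta_0,\dots,\beta_j)$ a \emph{root tuple} if $\beta_k$ is a root of $g_{x_k}$ for each $k$, and put
\[
L_{\boldsymbol\beta}=\{F\in\mathbb{P}^m: F(\beta_0)=\dots=F(\beta_j)=0\}.
\]
The $j+1\le m+1$ points $\beta_k$ are distinct, so the evaluations at them are linearly independent. Thus $L_{\boldsymbol\beta}$ is a linear space of dimension $m-j-1$, which is empty if $j=m$. On $V$, the vanishing of $R_0$ forces that of every $R_k$. Therefore
\begin{equation}\label{base}
V\cap\{R_0=0\}=\bigcup_{\boldsymbol\beta}L_{\boldsymbol\beta}.
\end{equation}

(a) By (F1), a component of $V$ of dimension greater than $m-j$ would meet $\{R_0=0\}$ in a nonempty set of dimension at least $m-j$. This contradicts~\eqref{base}. Hence every component has dimension exactly $m-j$, and (F3) gives the bound.

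(b) We first show that $V$ is irreducible. Each component meets $\{R_0=0\}$ in dimension at least $m-j-1$. By~\eqref{base}, it therefore contains some $L_{\boldsymbol\beta}$. Conversely, each $L_{\boldsymbol\beta}$ is irreducible and so lies in some component.

Let $\boldsymbol\beta$ and $\boldsymbol\beta'$ be root tuples that differ only in coordinate $i$. The polynomial
\[
F^*=(X-\beta_i')\prod_{k=0}^j(X-\beta_k)
\]
has degree $j+2\le m$ and lies in $L_{\boldsymbol\beta}\cap L_{\boldsymbol\beta'}$. Two linear factors of $R_i$ vanish at $F^*$, so the differential of $R_i$ is zero there. For $k\ne i$, exactly one linear factor of $R_k$ vanishes at $F^*$, so the differential of $R_k$ is a nonzero multiple of evaluation at $\beta_k$. Thus the $j$ forms $R_k-R_i$ with $k\ne i$, which define $V$, have independent differentials at $F^*$. By (F2), only one component passes through $F^*$.

It follows that $L_{\boldsymbol\beta}$ and $L_{\boldsymbol\beta'}$ each lie in exactly one component, and that it is the same one. Since $c\ge2$, every root tuple has such a neighbour, and any two root tuples are joined by changes of one coordinate at a time. So one component contains all the spaces $L_{\boldsymbol\beta}$, and no other component contains any. Hence $V$ is irreducible.

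The affine chart of monic polynomials of degree $m$ meets $V$, for instance at $X^{m-j-2}F^*$. The part of $V$ in this chart is absolutely irreducible, is defined over $\F_q$, and has dimension $m-j$ and degree $\delta\le c^m$. Since $q\ge20m\delta^5$, Theorem~\ref{thm:cm} applies, and each of its two error terms is at most $q^{m-j}/4$.
\end{proof}

\section{Identification of defective items}

\begin{theorem}\label{thm:def}
Fix $s$, and let $n\ge h\ge2$, $d\ge1$ and $e\ge0$. Problem~\ref{p1} is solved by a nonrandom matrix with
\[
t=O\bigl(\lambda Q\,(\lambda d+\lambda^sh+e)\bigr)
\]
rows and a deterministic decoder that runs in time $\poly(t)$.
\end{theorem}

The rest of this section proves the theorem.

\subsection{Encoding procedure}

Let $q$ be the least prime that is at least $32scQ$. Since $Q\ge h^{1/s}$, the labelling of Section~\ref{sec:code} is available. Let $w$ be the least multiple of $q$ such that
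\begin{equation}\label{w}
w\ge32\,(s!\,c^sh+e).
\end{equation}
For $0\le\nu<w$, let $u_1(\nu),\dots,u_s(\nu)$ be the $s$ lowest digits of $\nu$ in base $q$, starting with the least significant. The matrix $\cT$ has the pools
\[
P_{\nu,b}=\{x\in[n]:\ g_x(u_1(\nu))\cdots g_x(u_s(\nu))=b\},\qquad 0\le\nu<w,\quad b\in\F_q .
\]
Every item lies in exactly $w$ pools. The number of rows is
\[
t=qw\le q^2+32q(s!\,c^sh+e).
\]
This has the stated order because $q=O(\lambda Q)$ and $Q\le d+h$. A column is computed by evaluating $g_x$, so $\cT$ is nonrandom.

\begin{lemma}\label{lem:share}
For $1\le i\le s$, any $i+1$ distinct items lie together in at most $i!\,c^i\lceil w/q^i\rceil$ pools of $\cT$.
\end{lemma}

\begin{proof}
The values of $\nu$ are covered by $\lceil w/q^i\rceil$ intervals of the form $[kq^i,(k+1)q^i)$. On such an interval, $u_{i+1},\dots,u_s$ are constant and $(u_1,\dots,u_i)$ determines $\nu$. With $F=(X-u_1)\cdots(X-u_i)$ we have
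\[
g_x(u_1)\cdots g_x(u_s)=\kappa_xR_x(F),\qquad
\kappa_x=(-1)^{ci}g_x(u_{i+1})\cdots g_x(u_s)\ne0 .
\]
By Theorem~\ref{thm:code}(a) with $m=j=i$, the given items agree for at most $c^i$ polynomials $F$. Each $F$ comes from at most $i!$ tuples $(u_1,\dots,u_i)$.
\end{proof}

\subsection{Decoding procedure}

Put $J=w/q$. For $0\le k<J$, \emph{block} $k$ consists of the pools $P_{kq+u,b}$ with $u,b\in\F_q$. Within a block only $u_1$ varies. So the pairs $(u,b)$ whose pools contain $x$ form the graph of a nonzero scalar multiple of $g_x$. Algorithm~\ref{alg1} uses this to list candidates and then checks each one by counting.

\begin{algorithm}[ht]
\caption{Identification of the defectives}\label{alg1}
\begin{algorithmic}[1]
\State $Y\gets\emptyset$.
\For{$k=0,\dots,J-1$}
\State $A_k\gets\{(u,b):P_{kq+u,b}\text{ is reported positive}\}$.
\If{$|A_k|\le2dq$}
\State List the polynomials of degree at most $c$ through more than $q/2$ points of $A_k$.
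\State Add to $Y$ every $x$ such that a nonzero scalar multiple of $g_x$ is listed.
\EndIf
\EndFor
\State \Return the items of $Y$ that lie in more than $w/2$ pools reported positive.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the decoding procedure}

Let $a\in D$. A negative pool that contains $a$ also contains a bundle, and $a$ belongs to no bundle. Apply Lemma~\ref{lem:share} to $a$ and each bundle, using only $s$ items of any larger bundle. The number of negative pools containing $a$ is at most
\[
\sum_{i=1}^sh_i\,i!\,c^i\Bigl(1+\frac{w}{q^i}\Bigr)
\le s!\,c^sh+w\sum_{i=1}^s\Bigl(\frac{sc\,h_i^{1/i}}{q}\Bigr)^{i}
\le s!\,c^sh+\frac{w}{32}.
\]
The last step holds because the numbers $sc\,h_i^{1/i}/q$ sum to at most $1/32$. By~\eqref{w}, at most $w/16$ of the pools containing $a$ are reported negative.

Now let $x\notin D$. Every positive pool containing $x$ also contains a defective. By Lemma~\ref{lem:share} with $i=1$, at most $dcw/q+e\le w/16$ of the pools containing $x$ are reported positive. Thus the last line of Algorithm~\ref{alg1} returns $Y\cap D$.

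It remains to show that every $a\in D$ enters $Y$. A block has at most $dq$ positive pools. So a block with $|A_k|>2dq$ contains more than $q$ errors, and there are at most $e/q\le J/32$ such blocks. At most $J/8$ blocks have $q/2$ or more pools that contain $a$ and are reported negative. Hence some block is of neither kind. In that block a nonzero multiple of $g_a$ is listed.

\subsection{Decoding complexity}

If $|A_k|\le2dq$, then $\sqrt{c|A_k|}\le q/4$. Theorem~\ref{thm:gs} therefore produces each list in time $\poly(q)$. In particular, $|Y|\le J\poly(q)$. Each candidate is checked by generating its column. The total time is $\poly(t)$, which completes the proof of Theorem~\ref{thm:def}.

\section{Identification of defectives and bundles}

\begin{theorem}\label{thm:all}
Fix $s\le r$. There is a constant $K$ such that, for all $n\ge h\ge2$, $d\ge1$ and $e\ge0$, Problem~\ref{p2} is solved by each of the following:
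\begin{itemize}
\item[(a)] a nonrandom matrix with $t=O(\lambda^KM)$ rows and decoding time $n^r\poly(t)$;
\item[(b)] a nonrandom matrix with $t=O(\lambda^KM\log^2n)$ rows and decoding time $\poly(t)$.
\end{itemize}
Both decoders are deterministic.
\end{theorem}

Both schemes first find a defective $a$. They then examine pools that contain $a$.

\subsection{Isolation of a bundle}

\begin{lemma}\label{lem:iso}
There is a nonrandom matrix $\cG$ with $O(\lambda^K(h+e)h^{(r+1)/s})$ rows and the following property. Let $\fB$ be an $(s,r)$-separated family of at most $h$ bundles, let $a$ be an item in no bundle, and let $Z\subseteq[n]\setminus\{a\}$ have at most $r$ items. Then at least $2e+1$ pools contain $Z\cup\{a\}$ and contain no bundle except those that are subsets of $Z$.
\end{lemma}

\begin{proof}
Put $m=r+s$. Let $q$ be the least prime with
\[
q^s\ge8hc^m\qquad\text{and}\qquad q\ge20mc^{5m},
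\]
and label the items over this field. We construct $q^{m+1}$ pools, at least $q^s/4$ of which have the required property for any given $\fB$, $a$ and $Z$.

\emph{Case $s\ge2$.} Take the pools $\{x:R_x(F)=b\}$, where $F$ is monic of degree $m$ and $b\in\F_q$. Let $j=|Z|$, so that $j\le m-2$. At least $q^{m-j}/2$ pools contain $Z\cup\{a\}$. This is clear for $j=0$, and is Theorem~\ref{thm:code}(b) otherwise.

Call a bundle $B\not\subseteq Z$ \emph{far} if $|B\setminus Z|\ge s$, and \emph{near} otherwise. By Theorem~\ref{thm:code}(a), a far bundle lies in at most $c^mq^{m-j-s}$ of the pools containing $Z\cup\{a\}$. A near bundle lies in at most $c^mq^{m-j-1}$ of them.

Distinct near bundles have distinct intersections with $Z$. Indeed, $B\cap Z=B'\cap Z$ would give $|B'\setminus B|\le|B'\setminus Z|<s$. So there are at most $2^r$ near bundles. The number of suitable pools is therefore at least
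\[
q^{m-j}\Bigl(\frac12-\frac{hc^m}{q^s}-\frac{2^rc^m}{q}\Bigr)\ge\frac{q^{m-j}}4\ge\frac{q^s}4 .
\]

\emph{Case $s=1$.} Here we use the Kautz--Singleton construction with tuples of symbols~\cite{ks,cheraghchi}. Take the $q^{r+2}$ pools
\[
\{x:g_x(u)\in\{b_0,\dots,b_r\}\},\qquad u,b_0,\dots,b_r\in\F_q .
\]
For each $u$, choose one pool whose set of symbols is $\{g_x(u):x\in Z\cup\{a\}\}$. An item outside $Z\cup\{a\}$ lies in at most $(r+1)c$ of these $q$ pools. Every bundle $B\not\subseteq Z$ has such an item. Since $(r+1)c\le c^m$, at least $q-hc^m\ge q/4$ of the chosen pools are suitable.

In both cases, repeat each pool $\lceil4(2e+1)/q^s\rceil$ times. This gives at most $q^{r+1}(q^s+8e+4)$ rows. As $q=O(\lambda^{5m}h^{1/s})$, the bound follows with $K=5m(m+1)$.
\end{proof}

\subsection{Identification of an isolated bundle}

Let $\ell=\lceil\log n\rceil$, and let $p$ be the least prime greater than $4r\ell$. Let $\phi_x\in\F_p[X]$ be the polynomial of degree less than $\ell$ whose coefficients are the binary digits of $x-1$. The signature matrix $\cS$ has the $p^2=O(\log^2n)$ pools
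\[
S_{u,b}=\{x:\phi_x(u)\ne b\},\qquad u,b\in\F_p .
\]
For a pool $P$, let $A_P$ be the set of pairs $(u,b)$ for which $P\cap S_{u,b}$ is reported positive. Define
\[
Z_P=\{x\in[n]:\ (u,\phi_x(u))\in A_P\text{ for more than }p/2\text{ values of }u\}.
\]

\begin{lemma}\label{lem:sig}
Suppose that $P$ contains a defective and that all $p^2$ outcomes on the pools $P\cap S_{u,b}$ are reported correctly. If $P$ contains no bundle, then $|A_P|>rp$. Otherwise $|A_P|\le rp$, and $Z_P$ is the intersection of the bundles contained in $P$.
\end{lemma}

\begin{proof}
Let $a\in P\cap D$. If $P$ contains no bundle, then $A_P$ contains every pair with $b\ne\phi_a(u)$. There are $p(p-1)>rp$ such pairs.

Suppose that $P$ contains a bundle $B$. If $(u,b)\in A_P$, then $B\not\subseteq S_{u,b}$, so $b=\phi_y(u)$ for some $y\in B$. This gives $|A_P|\le rp$. It also shows that the graph of $\phi_x$ meets $A_P$ in at most $r\ell<p/2$ points when $x\notin B$. Hence $Z_P\subseteq B$.

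Conversely, let $x$ belong to every bundle contained in $P$. If $\phi_x(u)\ne\phi_a(u)$, then $P\cap S_{u,\phi_x(u)}$ contains $a$ and contains no bundle. This holds for at least $p-\ell>p/2$ values of $u$, so $x\in Z_P$.
\end{proof}

\subsection{Encoding procedure}

Let $\cT$ be the matrix of Theorem~\ref{thm:def} for $h_s=h$. For parts (a) and (b) of Theorem~\ref{thm:all} we use, respectively,
\[
\begin{bmatrix}\cT\\ \cG\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\cT\\ \cG\circledcirc\cS\end{bmatrix}.
\]
Both matrices are nonrandom. Since $dh\le d^2+h^2$ and $(r+1)/s>1$, we have $(d+h+e)(d+h^{1/s})=O(M)$. So $\cT$ has $O(\lambda^{s+1}M)$ rows, and the two matrices have the stated sizes.

\subsection{Decoding procedure}

Both decoders obtain $D$ from Algorithm~\ref{alg1} and fix an item $a\in D$.

For part (a), call a set $Z\subseteq[n]\setminus\{a\}$ with $|Z|\le r$ \emph{blocking} if at most $e$ of the pools of $\cG$ containing $Z\cup\{a\}$ are reported positive. The decoder returns the inclusion-minimal blocking sets.

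For part (b), the decoder runs Algorithm~\ref{alg2}.

\begin{algorithm}[ht]
\caption{Identification of the bundles from a known defective $a$}\label{alg2}
\begin{algorithmic}[1]
\For{each pool $P$ of $\cG$ that contains $a$}
\If{$|A_P|\le rp$}
\State Compute $Z_P$ and give this set one vote.
\EndIf
\EndFor
\State \Return the inclusion-maximal sets among those with more than $e$ votes.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the decoding procedure}

Recall that no bundle contains another.

(a) If $Z$ contains a bundle, then every pool containing $Z$ is negative, so $Z$ is blocking. If $Z$ contains no bundle, Lemma~\ref{lem:iso} gives $2e+1$ positive pools containing $Z\cup\{a\}$, so $Z$ is not blocking. Hence the minimal blocking sets are exactly the bundles.

(b) At most $e$ pools $P$ of $\cG$ have an error among their $p^2$ outcomes. A set with more than $e$ votes thus has a vote from a pool without errors. By Lemma~\ref{lem:sig}, it is a subset of a bundle. Now let $B$ be a bundle. Lemma~\ref{lem:iso} with $Z=B$ gives $2e+1$ pools that contain $a$ and $B$ and no other bundle. At least $e+1$ of them have no errors, and these vote for $B$. Hence the maximal sets with more than $e$ votes are exactly the bundles.

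\subsection{Decoding complexity}

The decoder in (a) examines $O(n^r)$ sets and spends time $\poly(t)$ on each. In (b), if $|A_P|\le rp$ then $\sqrt{\ell|A_P|}<p/2$. So Theorem~\ref{thm:gs} computes $Z_P$ in time $\poly(\log n)$. Generating the column of $a$, counting the votes and comparing the sets take time $\poly(t)$. This completes the proof of Theorem~\ref{thm:all}.

\section{Lower bounds}

The following bounds hold for arbitrary matrices and decoders.

\begin{theorem}\label{thm:low}
Fix $s\le r$, and let $h\ge2$, $d\ge1$, $e\ge0$ and $n\ge(d+h)Q$. Every non-adaptive scheme for Problem~\ref{p1} uses $\Omega((d+h+e)Q)$ tests, and every non-adaptive scheme for Problem~\ref{p2} uses $\Omega(M)$ tests. Both bounds hold even if the bundles are known to be pairwise disjoint.
\end{theorem}

\subsection{Masking the pools}

The adversary removes the dense pools with random sets and then treats the remaining pools one at a time. Random choices are used for a similar purpose in lower bounds for cover-free families, such as~\cite{abdi}.

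\begin{lemma}\label{lem:mask}
For all positive integers $\rho$ and $s$ there is $\gamma>0$ with the following property. Let $\sigma,\tau\in[s]$, $k,l\ge1$ and $e\ge0$ be integers, and let $t$ pools in $[n]$ be given, where
\[
n\ge\max\{lk^{1/\sigma},\,2sk+4\rho\},\qquad t\le\gamma k^{\rho/\sigma}\max\{l,e\}.
\]
Then there are two sets $E,E'$ of size $\rho$, together with $k$ sets of size $\sigma$ and at most $l$ sets of size $\tau$ called \emph{masks}, such that:
\begin{itemize}
\item all these sets are pairwise disjoint;
\item all but at most $e$ of the pools that contain $E$ or $E'$ also contain a mask.
\end{itemize}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\rho$ and $s$. Choose $k$ masks of size $\sigma$ in turn, each uniformly from the items not yet used. Let $U$ be the set of unused items at the end, so that $|U|\ge n/2\ge2\rho$. For a pool $P$, put $m_P=|P\cap U|$ if $P$ contains none of these masks, and $m_P=0$ otherwise.

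Let $\theta\ge\sigma/n$. As long as $P$ has at least $\theta n$ unused items, the next mask lies in $P$ with probability at least $(\theta/\sigma)^\sigma$. Therefore
\[
\Pr[m_P\ge\theta n]\le\exp\bigl(-k(\theta/\sigma)^\sigma\bigr).
\]
Using $n\ge k^{1/\sigma}$, we obtain
\[
\mathbb{E}\Bigl(\frac{m_P}n\Bigr)^{\rho}
\le\Bigl(\frac\sigma n\Bigr)^{\rho}+\int_0^\infty\rho\,\theta^{\rho-1}\exp\bigl(-k(\theta/\sigma)^\sigma\bigr)\,d\theta
=O(k^{-\rho/\sigma}).
\]
Fix a choice of these masks with $\sum_P(m_P/n)^\rho=O(tk^{-\rho/\sigma})$.

Next choose disjoint $\rho$-subsets $E,E'$ of $U$ uniformly at random. Call a pool \emph{exposed} if it contains $E$ or $E'$ and contains no mask. A pool $P$ is exposed with probability at most $2(2m_P/n)^\rho$. Let $N$ be the number of exposed pools, and let $W$ be the sum of $m_P^{-\rho}$ over them. By Markov's inequality, we can fix $E,E'$ so that both
\[
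N=O(tk^{-\rho/\sigma})\qquad\text{and}\qquad W=O(tn^{-\rho}).
\]
For small $\gamma$ this gives $N\le\max\{l,e\}$. If $e\ge l$, we are done.

Suppose that $e<l$. Then $N\le l$, and the hypotheses on $t$ and $n$ give $W=O(\gamma l^{1-\rho})$. List the exposed pools as $P_1,\dots,P_N$ in nondecreasing order of $m_P$. Since $i\,m_{P_i}^{-\rho}\le W$ and $i\le l$, we have
\[
m_{P_i}^{\rho}\ge i/W=\Omega(i^\rho/\gamma).
\]
For small $\gamma$, it follows that $m_{P_i}\ge(s+2\rho)i$ for every $i$. For $i=1,\dots,N$ in turn, we can therefore choose a mask of size $\tau$ in $P_i\cap U$ that avoids $E$, $E'$ and all earlier masks. Now no pool is exposed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Two configurations that require different answers must differ in at least $2e+1$ outcomes. In particular, $t\ge2e+1$. Below, ``large'' means larger than a suitable constant depending on $s$ and $r$.

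\emph{Problem~\ref{p1}.} The bound $t\ge2e+1$ suffices unless $d+h$ is large. The adversary has $s+1$ supplies of masks: $d-1$ defectives, which are masks of size $1$, and $h_i$ bundles of size $i$ for each $i\in[s]$.

Among these supplies, choose one that maximizes $b^{1/\sigma}$, where $b$ is its number of masks and $\sigma$ is their size, and put $k=\lfloor b/2\rfloor$. Also choose a supply with the greatest number $b'$ of masks, let $\tau$ be their size, and put $l=\lfloor b'/2\rfloor$. The two supplies may coincide. As $d+h$ is large,
\[
k^{1/\sigma}=\Omega(Q)\qquad\text{and}\qquad l=\Omega(d+h).
\]
The conditions on $n$ in Lemma~\ref{lem:mask} follow from $n\ge(d+h)Q$, because $Q$ is large too.

Suppose that $t\le\gamma k^{1/\sigma}\max\{l,e\}$. Apply Lemma~\ref{lem:mask} with $\rho=1$. Let $D_0$ consist of the masks drawn from the supply of defectives, and let $\fB$ consist of the other masks. Then $(D_0\cup E,\fB)$ and $(D_0\cup E',\fB)$ are allowed configurations. A pool that contains a bundle is negative in both. A pool that meets $D_0$ and contains no bundle is positive in both. A pool that avoids $E\cup E'$ also has the same outcome in both. So the two configurations differ in at most $e$ outcomes, a contradiction. Hence $t=\Omega((d+h+e)Q)$.

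\emph{Problem~\ref{p2}.} We bound the two terms of $M$ separately. If $d$ is large, repeat the preceding argument using only defectives, with $\sigma=\tau=1$ and $k=l=\lfloor(d-1)/2\rfloor$. This gives $t=\Omega((d+e)d)$. For bounded $d$, that bound follows from $t\ge2e+1$.

For the second term we may likewise assume that $h$ is large. Take $\rho=r+1$, $\sigma=\tau=s$ and $k=l=\lfloor(h-1)/2\rfloor$. The conditions on $n$ hold because $n\ge h^{1+1/s}$. Suppose that $t\le\gamma k^{(r+1)/s}\max\{l,e\}$. Let $\fB$ be the family of masks from Lemma~\ref{lem:mask}, and write $E=\{a\}\cup B$ with $|B|=r$.

The family $\fB\cup\{B\}$ consists of at most $h$ disjoint sets of size $s$ or $r$, so it is $(s,r)$-separated. The configurations $(\{a\},\fB)$ and $(\{a\},\fB\cup\{B\})$ differ only on pools that contain $E$ and contain no mask. There are at most $e$ such pools, again a contradiction. Hence $t=\Omega((h+e)h^{(r+1)/s})$. \hfill$\square$

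\medskip
If $n\le h^C$, then $\lambda\le C$ and $n^r\le h^{Cr}$. Theorem~\ref{thm:main} therefore follows from Theorems~\ref{thm:def}, \ref{thm:all}(a) and~\ref{thm:low}.

\section{Conclusion}

For fixed $s$ and $r$ and for $(d+h)Q\le n\le h^{O(1)}$, we have determined up to constant factors the number of non-adaptive tests needed in the presence of inhibitor bundles, for any number of errors. Nonrandom matrices attain these bounds. For larger $n$, they remain within a polylogarithmic factor of the lower bounds and can be decoded in time $\poly(d,h,e,\log n)$. This answers the question on bundles raised in~\cite{bui}.

Three questions remain. The exact dependence on $\log n$ for superpolynomial $n$ is not determined here. For Problem~\ref{p2}, we do not know whether the factor $\log^2n$ in Theorem~\ref{thm:all}(b) can be removed without a search over sets of items. Finally, our defectives are single items, and the case in which they also form complexes is not treated.

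\end{document}
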